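# Linear Functions and Convergence Rates for the Gibbs Sampler on Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

**Summary.** For a normal target, the convergence rate of the Gibbs sampler is that of its slowest linear function. We determine how far this remains true for an arbitrary log-concave target on $\mathbf R^d$, with no assumption of smoothness or strong convexity. From a warm start, the mixing time of the random-scan sampler is at least a constant times the relaxation time of linear functions, and at most $K$ times that relaxation time, up to logarithmic factors. Here $K$ comes from a minorization condition on translates of the target. It is $O(\log d)$ for positive densities whose standardized scores have uniformly exponential tails, and it never exceeds $10d$. The linear dependence on $K$ is best possible. Under a condition on the full conditionals, we also bound the spectral gap, for blocked and sequential samplers. In particular, for models with gamma conditionals of fixed shapes at least one, such as hierarchical Poisson models, a covariance formula gives the random-scan spectral gap within a factor $O(\log d)$, for all data.

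**Keywords.** Gibbs sampler; Log-concave distribution; Minorization condition; Spectral gap; Lag-one autocorrelation; Hierarchical Poisson model; Coordinate hit-and-run.

## 1. Introduction.

The Gibbs sampler is a standard tool of Bayesian computation, and its users have to decide how long to run it. A satisfactory answer would be rigorous, would be expressed through simple features of the posterior, and would be close to the truth for the particular model and data at hand.

Rosenthal (1995) gave a rigorous method, based on drift and minorization conditions, and applied it to a bivariate normal model and a hierarchical Poisson model. In both cases he built the drift function from a single linear statistic. He suggested that this is a good choice in general, and hoped that more complicated samplers could be treated. The method has since been used widely. However, its one-step form can be very conservative in high dimensions (Qin and Hobert, 2021), and it gives no indication of how far the bound is from the truth.

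For normal targets there is an exact answer: the slowest function is linear, and the rate is an eigenvalue of an explicit matrix (Amit, 1996; Roberts and Sahu, 1997). For other targets, the autocorrelations of linear functions give a lower bound on the relaxation time (Liu, Wong, and Kong, 1994). Upper bounds have needed more information. Ascolani and Zanella (2024) obtain them for hierarchical models in a large-sample normal limit. Ascolani, Lavenant, and Zanella (2024) prove entropy contraction for strongly log-concave targets with bounded curvature, at a rate given by a worst-case condition number; see also Secchi and Zanella (2025). Goyal, Deligiannidis, and Kantas (2025) assume isoperimetry and regularity, and obtain bounds polynomial in the dimension. For uniform distributions on convex bodies, polynomial bounds of high degree are given by Narayanan and Srivastava (2022) and Laddha and Vempala (2023).

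Both of Rosenthal's examples are log-concave, the second on the logarithmic scale. In this paper we show that log-concavity makes it possible to bound the mixing time in terms of linear functions. Our main result (Theorem 1) applies to the random-scan sampler, from a warm start, for every log-concave density. It involves the covariance matrix, the mean conditional variances, and one further number $K$, which measures how abruptly the density can fall. All three are defined by integrals over the target, and no supremum over the state space appears. When $K$ is logarithmic in the dimension, the upper and lower bounds agree up to logarithmic factors, target by target.

In section 2 we state this result and bound $K$. In section 3 we present the method, which leads to a more flexible version (Theorem 5).

In section 4 we impose a condition on the full conditionals and bound the spectral gap itself (Theorem 6). This result allows blocks and sequential updating.

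In section 5 we give three examples. The first covers all models with gamma conditionals of fixed shapes. The second shows that on an isotropic convex body, the sampler mixes from a warm start in $d^3$ steps, up to logarithms. The third shows that the factor $K$ is necessary. Proofs are in the Appendix.

## 2. Linear functions and a minorization condition.

Let $\pi$ be a log-concave probability density on $\mathbf R^d$, let $X\sim\pi$, and let $\Sigma$ be the covariance matrix of $X$. The letters $c,C$ denote positive universal constants, whose values may change. For a positive semidefinite matrix, $\|\cdot\|$ is the largest eigenvalue.

Write $P_if=E(f(X)\mid X_{-i})$. The random-scan Gibbs sampler has kernel $P=d^{-1}\sum_iP_i$. Put

$$\mathcal E(f)=\sum_{i=1}^d E\,(f-P_if)^2,\qquad \gamma=\inf_f\frac{\mathcal E(f)}{\operatorname{Var}f},\qquad \gamma_{\rm lin}=\inf_{f\ {\rm linear}}\frac{\mathcal E(f)}{\operatorname{Var}f},$$

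where the infima are over non-constant functions. The spectral gap of $P$ is $\gamma/d$. The largest lag-one autocorrelation of a linear function, in the stationary chain, is $1-\gamma_{\rm lin}/d$. If $\sigma_i^2=E\operatorname{Var}(X_i\mid X_{-i})$, then

$$1/\gamma_{\rm lin}=\left\|\left(\frac{\Sigma_{ij}}{\sigma_i\sigma_j}\right)_{i,j}\right\|. \tag{1}$$

For $M\ge1$ and $0<\epsilon\le1/2$, let $t_{\rm mix}(M,\epsilon)$ be the least $k$ such that $\|\nu P^k-\pi\|_{\rm var}\le\epsilon$ for every initial distribution $\nu\le M\pi$.

Let $\Psi_d\ge 1$ be the least number such that

$$\operatorname{Var}_\mu f\le\Psi_d\,\|{\rm Cov}(\mu)\|\int|\nabla f|^2d\mu$$

for all log-concave probability densities $\mu$ on $\mathbf R^d$ and all smooth $f$. Kannan, Lovász, and Simonovits (1995) conjectured that $\Psi_d$ is bounded. We use the theorem of Klartag (2023) that $\Psi_d\le C\log(2d)$.

We say that lengths $r_1,\dots,r_d>0$ satisfy the *minorization condition* if there is a probability density $Q$ with

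$$\pi(x\pm r_ie_i)\ \ge\ \tfrac12\,Q(x)\qquad\text{for all } x,\text{ all } i,\text{ and both signs}. \tag{$*$}$$

Equivalently, $\alpha(r)\ge1/2$, where

$$\alpha(r)=\int\min_{i,\pm}\pi(x\pm r_ie_i)\,dx .$$

Thus $(*)$ asks for a common component of $2d$ translates of the target, rather than of the transition laws from all points of a set. By log-concavity, it is preserved when the $r_i$ are decreased. We define

$$K=\inf\{k>0:\ \text{the lengths } r_i=\sigma_i/k \text{ satisfy } (*)\}.$$

**Theorem 1.** *For every log-concave density on $\mathbf R^d$,*

$$t_{\rm mix}(2,1/4)\ \ge\ c\,\frac d{\gamma_{\rm lin}},\qquad\qquad t_{\rm mix}(M,\epsilon)\ \le\ C\,\Psi_d\,K\,\frac d{\gamma_{\rm lin}}\,\log^5\!\Big(\frac{dM}\epsilon\Big).$$

The next lemma helps to establish $(*)$.

**Lemma 2.** *Let $\pi$ be log-concave.*

*(i) We have $\int|\pi(x+te_i)-\pi(x)|\,dx\le5|t|/\sigma_i$. Hence $1-\alpha(r)\le5\sum_ir_i/\sigma_i$, and $K\le10d$.*

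*(ii) If $\pi=e^{-V}$ is positive everywhere, then $1-\alpha(r)\le E\max_ir_i|\partial_iV(X)|$. Hence*

$$K\le2\,E\max_i\sigma_i|\partial_iV(X)|.$$

*(iii) For every $i$, $\alpha(r)\le\sigma_i^2/r_i^2$.*

For instance, suppose that $\pi$ is positive and that $E\exp(\sigma_i|\partial_iV|/\beta)\le2$ for each $i$. Then Jensen's inequality gives $K\le2\beta\log(2d)$. For bounded $\beta$, the normal-theory formula (1) therefore gives the warm-start mixing time up to logarithmic factors, however far $\pi$ is from normal.

## 3. Smoothing inside the target.

We compare the Gibbs sampler with a diffusion. The difficulty is that $\pi$ may drop abruptly, as it does at the edge of a convex body. We therefore run the diffusion for a smaller density, whose derivatives are controlled by $\pi$. We then recover the missing mass in thin layers.

For $a\ge0$ and $\delta>0$, define

$$\pi_a(x)=\min_{i,\pm}\pi(x\pm ar_ie_i),\qquad m_\delta(x)=\frac1\delta\int_0^\delta\pi_a(x)\,da .$$

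After rescaling and approximation, it will be enough to consider log-concave densities such that, for a given number $\Lambda$,

$$\log\pi\text{ is Lipschitz},\qquad\alpha(r)\ge\tfrac13,\qquad\int|\partial_i\pi|\le6r_i\ \ (1\le i\le d),\qquad\|\Sigma\|\le2\Lambda. \tag{2}$$

The Lipschitz constant enters none of our bounds. In the next two lemmas we assume (2), fix $0<\eta\le1/2$, and put

$$H=\Psi_d\Lambda,\qquad R=\sqrt H\,\log(2d/\eta).$$

The first lemma says that a function with small gradient cannot concentrate in a thin layer.

**Lemma 3.** *Let $q(x,a)$ be log-concave on $\mathbf R^d\times[0,1]$ and non-increasing in $a$, with Lipschitz logarithm. Write $q_a=q(\cdot,a)$, and suppose that $q_0\le\pi$ and $\int q_1\ge1/8$. Let $|h|\le b$, let $h$ have a weak gradient in $L^2(q_0)$, and set $N^2=\int h^2q_0+\eta b^2$. Then*

$$\int h^2\,|\partial_aq(x,0+)|\,dx\ \le\ CN^2+CRN\Big(\int|\nabla h|^2q_0\Big)^{1/2}.$$

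The second says that a function which the Gibbs sampler changes little is close to a function with small gradient.

**Lemma 4.** *Let $|f|\le1$, $0<\delta\le1/4$, and $\tau>0$. There is a function $h$ with $|h|\le1$ such that*

$$\int h^2m_\delta\le2\int f^2\pi,\qquad\int|\nabla h|^2m_\delta\le\frac1\tau\int f^2\pi,$$

$$\int(f-h)^2m_\delta\ \le\ C\Big(1+\frac{\tau+R\sqrt\tau}\delta\Big)\mathcal E(f)+8d\eta .$$

Applying these lemmas in each layer gives the following result, in which (2) is no longer assumed.

**Theorem 5.** *Let $\pi$ be any log-concave density on $\mathbf R^d$, let $r_1,\dots,r_d$ satisfy $(*)$, and set*

$$\Lambda=\left\|\left(\frac{\Sigma_{ij}}{\sqrt{\sigma_ir_i\,\sigma_jr_j}}\right)_{i,j}\right\|.$$

*Then for all bounded $f$ and all $0<s\le1/2$,*

$$\operatorname{Var}f\ \le\ C\,\Psi_d\,\Lambda\,\log^4(2d/s)\ \mathcal E(f)+s\|f\|_\infty^2. \tag{3}$$

*Consequently $t_{\rm mix}(M,\epsilon)\le C\,\Psi_d\,d\,\Lambda\,\log^5(dM/\epsilon)$.*

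**Remarks.**

1. Inequality (3) is a weak Poincaré inequality in the sense of Röckner and Wang (2001); see Andrieu et al. (2022) for their use in MCMC. Lemma 3 adapts the displacement convexity argument behind the HWI inequality of Otto and Villani (2000). Lemma 4 and Theorem 6 use Bochner's identity together with duality, a method familiar in convex geometry (Cordero-Erausquin, Fradelizi, and Maurey, 2004; Barthe and Klartag, 2020).

2. In this generality, (3) cannot be replaced by a bound on $\gamma$. Restrict the standard normal law on $\mathbf R^2$ to the wedge $|y_2|\le1-y_1/n$, where the $y$ axes are the diagonals. Then $K\le20$, and $\gamma_{\rm lin}$ has a positive limit as $n\to\infty$. But one update changes $t=n-y_1$ by at most $2t/(n-1)$. The test functions $(\delta-t)_+$, with $\delta\to0$, thus give $\gamma\le C/n^2$.

## 4. Spectral gaps, blocks, and sequential updating.

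A condition on the full conditionals rules out such behavior in the tails.

Partition the coordinates into $n$ blocks, and write $P_bf=E(f\mid X_{-b})$ for a block $b$. In this section and in Example #1, the quantities $\mathcal E$, $\gamma$ and $\gamma_{\rm lin}$ are defined by summing over blocks. The random-scan sampler then has spectral gap $\gamma/n$. Let $S$ be the sequential sampler, which applies each $P_b$ once, in a fixed order. Let $\|S\|_0$ be its norm on the functions of mean zero in $L^2(\pi)$.

**Theorem 6.** *Let $\pi=e^{-V}$, with $V$ smooth and convex on $\mathbf R^d$. Suppose there are constants $J_i>0$ such that, for each block $b$, the Hessian of $V$ in that block satisfies*

$$\nabla_b^2V(x)\ \preceq\ {\rm diag}\big(J_i+\tfrac12(\partial_iV(x))^2\big)_{i\in b}\qquad\text{for all } x. \tag{4}$$

*Let $Y_i=\sqrt{J_i}\,X_i$, let $C_Y$ be the Poincaré constant of the law of $Y$, and let $\kappa=\max_b\|E\,{\rm Cov}(Y_b\mid Y_{-b})\|$. Then*

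$$\frac1{\gamma_{\rm lin}}\ \le\ \frac1\gamma\ \le\ 9+3C_Y\ \le\ 9+3\Psi_d\|{\rm Cov}(Y)\|\ \le\ \frac{9+3\kappa\Psi_d}{\gamma_{\rm lin}}. \tag{5}$$

*Furthermore $\gamma/n^2\le1-\|S\|_0^2\le n^2\gamma$. In particular, for $\nu\le M\pi$,*

$$\|\nu S^k-\pi\|_{\rm var}\le\tfrac12\sqrt M\,(1-\gamma/n^2)^{k/2}.$$

Condition (4) involves only the full conditionals, and allows unbounded curvature. The bounds do not depend on the sizes of the blocks. In a hierarchical model one may take each level as a block, so that $n$ is the number of levels.

**Remark.** Ascolani, Lavenant, and Zanella (2024) assume that $\nabla_b^2V\preceq L_bI$ for each block and that $\nabla^2V\succeq{\rm diag}(L_bI)/\kappa^*$. In that case $C_Y\le\kappa^*$, and (5) recovers their spectral gap up to a constant factor. Theorem 6 needs no positive lower bound on the curvature, and $C_Y$ can be arbitrarily smaller than $\kappa^*$. Their entropy inequality has a better dependence on the starting distribution, which we do not recover.

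## 5. Examples.

**Example #1. Models with Gamma Conditionals.**

Consider a proper posterior on $(0,\infty)^d$ with density proportional to

$$\prod_iz_i^{a_i-1}\ e^{-p(z)},\qquad p(z)=\sum_{A\subseteq\{1,\dots,d\}}c_A\prod_{i\in A}z_i,\qquad a_i>0,\ c_A\ge0. \tag{6}$$

The full conditional of $Z_i$ is gamma, with shape $a_i$ and rate $\partial_ip$. The hierarchical Poisson model of Rosenthal (1995) has this form, for any number of units and any data. So do multiplicative Poisson models with crossed or nested effects, arbitrary exposures, and independent gamma priors.

We allow any partition into blocks such that no monomial of $p$ contains two variables of the same block. The coordinates of a block are then conditionally independent.

**Theorem 7.** *For the model (6), let $v(a)=\sum_{j\ge0}(a+j)^{-2}$, and set*

$$T=\left\|\left(\frac{{\rm Cov}(\log Z_i,\log Z_j)}{\sqrt{v(a_i)v(a_j)}}\right)_{i,j}\right\|,\qquad\kappa=\max_i\,(a_i+\tfrac12)\,v(a_i).$$

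*Then $T\le1/\gamma\le(9+3\kappa\Psi_d)\,T$. If all $a_i\ge1$, then $\kappa\le3$, and so*

$$T\ \le\ 1/\gamma\ \le\ C\,T\log(2d).$$

*If all $a_i>1$ and all $b_i:=c_{\{i\}}>0$, then also, with $\bar z=(a_j/b_j)_j$,*

$$\frac1\gamma\ \le\ 9+3\Psi_d\,\max_i\ \frac{a_i+1/2}{a_i-1}\cdot\frac{\partial_ip(\bar z)}{b_i}.$$

The last bound can be read directly from the data and the prior. By Theorem 6, all of these bounds carry over to the sequential sampler, within a factor $n^2$. On the logarithmic scale, the curvature of these models is unbounded above and has no positive lower bound, so results based on a condition number do not apply.

**Example #2. Convex Bodies.**

For a uniform distribution on a convex body, the Gibbs sampler is also called coordinate hit-and-run.

**Corollary 8.** *If $\pi$ is uniform on a convex body in $\mathbf R^d$ which contains a ball of radius $\rho$, then*

$$t_{\rm mix}(M,\epsilon)\ \le\ C\,d^3\,\frac{\|\Sigma\|}{\rho^2}\,\log^6(dM/\epsilon).$$

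*If $\Sigma=I$, the bound is $Cd^3\log^6(dM/\epsilon)$.*

For comparison, the warm-start bound of Laddha and Vempala (2023) is of order $d^9\,{\rm tr}(\Sigma)/\rho^2$, up to logarithms.

**Example #3. A Slow Sampler Whose Linear Functions Are Fast.**

Let $2\le m\le d/2$. Let the first $2m$ coordinates be uniform on

$$\{(x,y)\in\mathbf R^m\times\mathbf R^m:\ \|x\|_\infty+\|y\|_\infty\le1\},$$

and let the other coordinates be independent standard normals. By symmetry, every linear function has the same autocorrelations, at all lags, as it would have for independent coordinates.

**Theorem 9.** *For this log-concave target, $\gamma_{\rm lin}=1$ and $K\le20m+2\sqrt{2\log(2d)}$, while*

$$\gamma\le2/m\qquad\text{and}\qquad t_{\rm mix}(2,1/4)\ge c\,m\,d.$$

Thus the dependence on $K$ in Theorem 1 is sharp, up to logarithms, over its whole range. In particular, the largest ratio of $t_{\rm mix}(2,1/4)$ to $d/\gamma_{\rm lin}$, over log-concave targets on $\mathbf R^d$, is $d$ up to logarithmic factors.

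## 6. Conclusions.

For log-concave targets, the slowest linear function determines the warm-start mixing time of the random-scan Gibbs sampler, up to logarithms and the factor $K$. For models with gamma conditionals of fixed shapes at least one, it determines the spectral gap up to a single logarithm.

There are several limitations. We have not evaluated the universal constants. Theorem 1 is much less precise when $M$ is exponentially large in $d$. Finally, the factor $K$ is necessary for some targets but not for all: a cube has $K$ of order $d$ and mixes rapidly.

## Appendix: Proofs.

We use two standard facts repeatedly (see Lovász and Vempala, 2007). Integrating out variables preserves log-concavity (Prékopa's theorem). A log-concave density on $\mathbf R$ with standard deviation $\sigma$ is bounded by $1/\sigma$.

**Proof of Theorem 1.** For the upper bound, apply Theorem 5 with $r_i=\sigma_i/(2K)$. By (1), $\Lambda=2K/\gamma_{\rm lin}$.

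For the lower bound, we show that if $f(X)$ has a log-concave law of variance one, then

$$t_{\rm mix}(2,1/4)\ \ge\ \frac d{16000\,\mathcal E(f)}. \tag{7}$$

This applies to linear functions, and so proves the theorem.

The operator $P$ is self-adjoint with spectrum in $[0,1]$. Hence the stationary chain satisfies

$$E\big(f(X^{(k)})-f(X^{(0)})\big)^2=2\langle f,(I-P^k)f\rangle\le2k\,\mathcal E(f)/d.$$

Let $A$ be the set where $f$ exceeds its median. The density of $f(X)$ is at most one, so for $k\le d/(16000\,\mathcal E(f))$,

$$\Pr(X^{(0)}\in A,\ X^{(k)}\notin A)\le\frac1{20}+400\cdot\frac{2k\,\mathcal E(f)}d\le\frac1{10}.$$

With $\nu=\pi(\cdot\mid A)\le2\pi$, this gives $\nu P^k(A)-\pi(A)\ge3/10$. Thus (7) holds. ∎

**Proof of Lemma 2.** (i) For $t\ge0$, let $G(t)=\int\min\{\pi(x),\pi(x+te_i)\}\,dx$. This function is log-concave, with $G\le G(0)=1$. So $\lambda=\lim_{t\downarrow0}(1-G(t))/t$ is finite, and $G(t)\le e^{-\lambda t}$.

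On a line parallel to $e_i$, let the conditional density have standard deviation $\sigma$. It is unimodal and bounded by $1/\sigma$, so its overlap with its translate by $t$ is at least $(1-t/\sigma)_+$. Multiplying by $t$, integrating, and averaging over lines gives

$$\sigma_i^2/6\le\int_0^\infty t\,G(t)\,dt\le\lambda^{-2}.$$

The function $2(1-G(t))=\int|\pi(x+te_i)-\pi(x)|\,dx$ is subadditive in $t$. It is therefore at most $2\lambda t\le5t/\sigma_i$. The remaining claims follow by integrating

$$\pi(x)-\min_{i,\pm}\pi(x\pm r_ie_i)\le\sum_{i,\pm}\big(\pi(x)-\pi(x\pm r_ie_i)\big)_+ .$$

(ii) Let $B$ be the convex hull of the points $\pm r_ie_i$. Its support function is $h_B(u)=\max_ir_i|u_i|$. For a convex body $D$, put $D_a=\{x:x+aB\subseteq D\}$. We claim that

$${\rm vol}(D)-{\rm vol}(D_1)\le\int_{\partial D}h_B(u)\,dS,$$

where $u$ is the outer unit normal.

If $D$ is a polytope, then as $a$ increases each facet moves inward at speed $h_B(u)$. So ${\rm vol}(D_a)$ decreases at the rate $\int_{\partial D_a}h_B(u)\,dS$. This integral is $d$ times a mixed volume of $D_a$ and $B$, and is therefore monotone under inclusion (Schneider, 2014, Section 5.1). This proves the claim for polytopes. Approximating $D$ from inside proves it in general.

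Now apply the claim to $D=\{\pi\ge t\}$, for which $D_1=\{\pi_1\ge t\}$, and integrate over $t$. The coarea formula gives $1-\alpha(r)\le\int h_B(\nabla\pi)\,dx$, as required.

(iii) Let $g$ be a density on $\mathbf R$ with mean $\mu$ and variance $\sigma^2$. Bound $\min_\pm g(x\pm r_i)$ by $g(x+r_i)$ for $x\ge\mu$, and by $g(x-r_i)$ for $x<\mu$. By Chebyshev's inequality, its integral is at most $\sigma^2/r_i^2$. Apply this to the conditional densities of $X_i$, and average. ∎

**Proof of Lemma 3.** We first show that if $\nu_0,\nu_1\le D\pi$ are probability densities, with $D\ge2$, then their quadratic Wasserstein distance satisfies

$$W_2(\nu_0,\nu_1)\le C\sqrt H\,\log(Dd). \tag{8}$$

The Poincaré constant of $\pi$ is at most $2H$. Hence every 1-Lipschitz function $\varphi$ satisfies $\pi(|\varphi-E\varphi|\ge t)\le Ce^{-ct/\sqrt H}$ (Gromov and Milman, 1983). Let $\varphi$ be the distance to a non-empty closed set $A$. One of the sets $A$ and $\{\varphi>t\}$ lies in $\{|\varphi-E\varphi|\ge t/2\}$. Therefore

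$$\nu_0(A)-\nu_1(\varphi\le t)\le\min\{\nu_0(A),\nu_1(\varphi>t)\}\le CDe^{-ct/\sqrt H}.$$

By Strassen's (1965) theorem, there is a coupling $(Y_0,Y_1)$ of $\nu_0$ and $\nu_1$ with $\Pr(|Y_0-Y_1|>t)\le CDe^{-ct/\sqrt H}$. Concentration of the coordinate functions gives $E|Y_0-Y_1|^4\le CDd^2H^2$. By the Cauchy–Schwarz inequality,

$$W_2^2\le t^2+CDdHe^{-ct/\sqrt H}.$$

Taking $t$ to be a large multiple of $\sqrt H\log(Dd)$ proves (8).

By cutting off and mollifying, we may assume that $h$ is smooth with compact support, and that $b>0$. Put

$$\rho=h^2+\eta b^2,\qquad F(a)=\int\rho\,q_a,\qquad\nu_0=\frac{\rho\,q_0}{F(0)},\qquad\nu_1=\frac{q_1}{\int q_1}.$$

Then $\eta b^2/8\le F(0)\le N^2$, and $\nu_0,\nu_1\le16\pi/\eta$. By (8), $W_2(\nu_0,\nu_1)\le CR$.

Let $(Y_0,Y_1)$ now be an optimal coupling, and let $\nu_a$ be the density of $Y_a=(1-a)Y_0+aY_1$. The function $a\mapsto\int\nu_a\log\nu_a$ is convex (McCann, 1997). So is $a\mapsto-E\log q(Y_a,a)$, since $q$ is log-concave. Their sum

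$$\Phi(a)=\int\nu_a\log(\nu_a/q_a)$$

is thus convex. We have $\Phi(0)\ge-\log\int q_0\ge0$ and $\Phi(1)\le\log8$. Hence $\Phi(a)\le\Phi(0)+a\log8$.

By Jensen's inequality, $\log F(a)\ge E\log\rho(Y_a)-\Phi(a)$, with equality at $a=0$. It follows that

$$\log F(0)-\log F(a)\le E\big[\log\rho(Y_0)-\log\rho(Y_a)\big]+a\log8 .$$

Divide by $a$ and let $a\downarrow0$. Dominated convergence applies on both sides, because $\log\rho$ and $\log q$ are Lipschitz. We obtain

$$\frac1{F(0)}\int\rho\,|\partial_aq(x,0+)|\,dx\le\big(E|\nabla\log\rho(Y_0)|^2\big)^{1/2}\,W_2(\nu_0,\nu_1)+\log8 .$$

Finally, $E|\nabla\log\rho(Y_0)|^2\le4\int|\nabla h|^2q_0/F(0)$. Multiplying by $F(0)\le N^2$ gives the result. ∎

**Proof of Lemma 4.** *Step 1: the density $m_\delta$.* With $B$ as in the proof of Lemma 2, log-concavity gives $\pi_a(x)=\min_{y\in aB}\pi(x+y)$. This function is log-concave in $(x,a)$, is non-increasing in $a$, and has a Lipschitz logarithm. By Prékopa's theorem, $m_\delta$ is log-concave, and $\int\pi_a\ge3^{-a}$ for $a\le1$. Thus

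$$m_\delta\le\pi,\qquad\int m_\delta\ge1-2\delta. \tag{9}$$

For $t>0$ we have $\pi_a(x\pm tr_ie_i)\ge\pi_{a+t}(x)$. Averaging over $a$ gives $m_\delta(x\pm tr_ie_i)\ge m_\delta(x)-t\pi(x)/\delta$. Hence $|\partial_im_\delta|\le\pi/(\delta r_i)$ almost everywhere.

Define $m$ by convolving $\log m_\delta$ with a smooth symmetric probability density of very small support. Then $\log m$ is smooth and concave, with bounded derivatives. Since $\log m_\delta$ and $\log\pi$ are Lipschitz, a small enough support gives

$$\tfrac12m_\delta\le m\le m_\delta,\qquad|\partial_im|\le\frac{2\pi}{\delta r_i}. \tag{10}$$

On each line, the total variation of an integrable log-concave function is twice its maximum. Since $m\le\pi$, it follows that $\int|\partial_im|\le\int|\partial_i\pi|\le6r_i$.

In the rest of this proof, $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(m)$. Let

$$q(x,a)=\min_\pm\,m\Big(x\pm\frac{a\,e_i}{100\,r_i}\Big).$$

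Then $\int q_1\ge\frac14-\frac6{100}\ge\frac18$, and $|\partial_aq(x,0+)|=|\partial_im|/(100r_i)$. So Lemma 3 gives, for $|w|\le b$ and $N^2=\|w\|_2^2+\eta b^2$,

$$\frac1{r_i}\int w^2|\partial_im|\le CN^2+CRN\|\nabla w\|_2. \tag{11}$$

*Step 2: the diffusion.* Let $(T_t)$ be the self-adjoint Markov semigroup on $L^2(m)$ with generator $L=\Delta+\nabla\log m\cdot\nabla$. We use three standard estimates:

$$\|\nabla T_tg\|_2^2\le\frac{\|g\|_2^2}{2t},\qquad|\nabla T_tg|\le\frac{\|g\|_\infty}{\sqrt{2t}},\qquad\sum_i\|\nabla\partial_iu\|_2^2\le\|Lu\|_2^2 .$$

The first follows from the spectral theorem. The second is the reverse Poincaré inequality, and the third, for $u$ in the domain of $L$, follows from Bochner's identity. These last two use the concavity of $\log m$ (Bakry, Gentil, and Ledoux, 2014, Sections 3.2 and 4.7).

Put

$$h=T_\tau f,\qquad g=f-h,\qquad u=\int_0^\tau T_tg\,dt,\qquad w_i=\partial_iu .$$

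Then $|h|\le1$, and the first two bounds of the lemma follow from (9) and (10). Also $|g|\le2$ and $-Lu=g-T_\tau g$. Consequently

$$\sum_i\|w_i\|_2^2=\langle u,g-T_\tau g\rangle\le\tau\|g\|_2^2,\qquad\sum_i\|\nabla w_i\|_2^2\le\|g\|_2^2,\qquad w_i^2\le8\tau. \tag{12}$$

*Step 3: passing to the Gibbs sampler.* Define $G_i=-\partial_i(mw_i)/\pi$. By (10) and $m\le\pi$,

$$\int G_i^2\,\pi\le2\|\partial_iw_i\|_2^2+\frac4{\delta r_i}\int w_i^2|\partial_im| .$$

Sum over $i$, using (11), (12), and the Cauchy–Schwarz inequality. This gives

$$\sum_i\int G_i^2\,\pi\le A\,(\|g\|_2^2+4d\eta),\qquad\text{where }A=C\Big(1+\frac{\tau+R\sqrt\tau}\delta\Big).$$

On almost every line parallel to $e_i$, the function $mw_i$ is absolutely continuous and tends to zero at both ends. So $P_iG_i=0$. Since $m\,(g-T_\tau g)=\pi\sum_iG_i$, we obtain

$$\|g\|_2^2=\langle f,g-T_\tau g\rangle=\sum_i\int(f-P_if)\,G_i\,\pi\le\sqrt{A\,\mathcal E(f)\,(\|g\|_2^2+4d\eta)}.$$

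By the arithmetic–geometric mean inequality, $\|g\|_2^2\le A\,\mathcal E(f)+4d\eta$. Since $m_\delta\le2m$, the lemma follows. ∎

**Proof of Theorem 5.** *Step 1: reduction to (2).* Rescale the coordinates so that $\sigma_ir_i=1$. This changes neither the sampler nor $\Lambda$, and now $\Lambda=\|\Sigma\|$. By Lemma 2 (iii), $\Lambda\ge\sigma_1^2=\sigma_1/r_1\ge1/\sqrt2$.

Write $\pi=e^{-V}$, with $V$ convex, lower semicontinuous, and possibly infinite. Let $V_j(x)=\inf_y\{V(y)+j|x-y|\}$. For large $j$, these functions are convex and Lipschitz. The functions $e^{-V_j}$ decrease to $\pi$, and have a common exponentially decaying bound.

By dominated convergence, the quantities $\Sigma$, $\sigma_i$, $\operatorname{Var}f$ and $\mathcal E(f)$ for the normalized densities converge to those for $\pi$. For large $j$, these densities satisfy $\alpha(r)\ge1/3$, since $e^{-V_j}\ge\pi$. They satisfy the third condition in (2) by Lemma 2 (i). It therefore suffices to prove (3) under (2).

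*Step 2: a single layer.* Let $\delta\le1/4$. For $t\ge0$, put $m^t=\delta^{-1}\int_t^{t+\delta}\pi_a\,da$, which is log-concave in $(x,t)$. Then

$$m_\delta-m_{2\delta}=\tfrac12(m^0-m^\delta)=\tfrac12\int_0^\delta|\partial_tm^t|\,dt .$$

For each $t\in[0,\delta]$, Lemma 3 applies to $q_a=m^{t+a/2}$. Indeed $q_0\le m_\delta$, and $\int q_1\ge\int\pi_1\ge1/3$.

Let $|f|\le1$, write $v=\int f^2\pi$, and take $h$ from Lemma 4. Integrating the bound of Lemma 3 over $t$ gives

$$\int h^2(m_\delta-m_{2\delta})\le C\delta\,(1+R/\sqrt\tau)\,(v+\eta).$$

Since $f^2\le2h^2+2(f-h)^2$, it follows that

$$\int f^2(m_\delta-m_{2\delta})\le C_0\,\delta\Big(1+\frac R{\sqrt\tau}\Big)(v+\eta)+C\Big(1+\frac{\tau+R\sqrt\tau}\delta\Big)\mathcal E(f)+16d\eta, \tag{13}$$

where $C_0\ge1$ is universal.

*Step 3: summing the layers.* Let $\delta_0=1/(8C_0)$ and $\delta_k=2^{-k}\delta_0$. Suppose now that $|f|\le1$ and $\int f\,m_{\delta_0}=0$.

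By (9), the normalization of $m_{\delta_0}$ is at most $2\pi$. Its covariance thus has norm at most $4\Lambda$, and its Poincaré constant is at most $4H$. Apply Lemma 4 with $\delta=\delta_0$ and $\tau=32H$, and let $\bar h$ be the mean of $h$ under this normalized density. Then

$$\int f^2m_{\delta_0}\le\int(f-\bar h)^2m_{\delta_0}\le2\int(f-h)^2m_{\delta_0}+\frac{8Hv}\tau\le CR^2\mathcal E(f)+16d\eta+\frac v4 .$$

Next fix an integer $\ell\ge1$. For $1\le k\le\ell$, apply (13) with $\delta=\delta_k$ and $\sqrt\tau=\ell R\,2^{-k}$. The coefficients of $v+\eta$ sum to at most $2C_0\delta_0=1/4$. The coefficients of $\mathcal E(f)$ sum to at most $C\ell^2R^2$, since $R$ is bounded below by a universal constant.

Finally, $\int f^2(\pi-m_{\delta_\ell})\le2\delta_\ell$ by (9). Adding these bounds, and moving $v/2$ to the left side, gives

$$v\le C\ell^2R^2\,\mathcal E(f)+C\,(\ell d\eta+2^{-\ell}).$$

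Choose $\ell$ of order $\log(2/s)$, and $\eta$ a small multiple of $s/(\ell d)$, so that the last term is at most $s/4$. Then $\ell^2R^2\le CH\log^4(2d/s)$.

For a general bounded $f$, subtract its mean under the normalized $m_{\delta_0}$, and divide by $2\|f\|_\infty$. Since the variance of a function is at most its second moment, this proves (3).

*Step 4: the mixing time.* Let $A\ge1$ be the coefficient of $\mathcal E(f)$ in (3), with $s=\epsilon^2/M^2$. For $\nu\le M\pi$, let $f_k=P^k(d\nu/d\pi)$, which is the density of $\nu P^k$ with respect to $\pi$. Then $0\le f_k\le M$ and $\operatorname{Var}f_0\le M$. Since $0\preceq P\preceq I$,

$$\operatorname{Var}f_{k+1}\le\operatorname{Var}f_k-\frac{\mathcal E(f_k)}d\le\operatorname{Var}f_k-\frac{\operatorname{Var}f_k-\epsilon^2}{dA}.$$

Hence $\operatorname{Var}f_k\le Me^{-k/(dA)}+\epsilon^2$. For $k\ge dA\log(M/\epsilon^2)$, the variation distance is at most $\frac12\sqrt{\operatorname{Var}f_k}\le\epsilon$. ∎

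**Proof of Theorem 6.** Working in the coordinates $Y$, we may assume that all $J_i=1$. Norms and inner products refer to $L^2(\pi)$. Let

$$L_b=\sum_{i\in b}(\partial_i^2-\partial_iV\,\partial_i),\qquad L=\sum_bL_b .$$

Let $u$ be smooth with compact support, and put $w_i=\partial_iu$. Integration by parts gives $P_bL_bu=0$, and also Bochner's identity

$$\|L_bu\|_2^2=\sum_{i,j\in b}\|\partial_jw_i\|_2^2+E\big[w_b^T\,\nabla_b^2V\,w_b\big]. \tag{14}$$

The same identity for $L$, with the convexity of $V$, gives $\sum_{i,j}\|\partial_jw_i\|_2^2\le\|Lu\|_2^2$. Also $\sum_i\|w_i\|_2^2=-\langle u-Eu,Lu\rangle$, so the Poincaré inequality gives $\sum_i\|w_i\|_2^2\le C_Y\|Lu\|_2^2$.

Let $y_i=E[(\partial_iV)^2w_i^2]$. Integrating by parts once more, and using (4),

$$y_i=E[\partial_i^2V\,w_i^2]+2E[\partial_iV\,w_i\,\partial_iw_i]\le\|w_i\|_2^2+\tfrac12y_i+\tfrac14y_i+4\|\partial_iw_i\|_2^2 .$$

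So $y_i\le4\|w_i\|_2^2+16\|\partial_iw_i\|_2^2$. By (4), the last term of (14) is then at most $\sum_{i\in b}(3\|w_i\|_2^2+8\|\partial_iw_i\|_2^2)$. Summing over blocks gives

$$\sum_b\|L_bu\|_2^2\le(9+3C_Y)\,\|Lu\|_2^2 .$$

For $f\in L^2(\pi)$, it follows that

$$\langle f,Lu\rangle=\sum_b\langle f-P_bf,L_bu\rangle\le\sqrt{(9+3C_Y)\,\mathcal E(f)}\ \|Lu\|_2 .$$

The functions $Lu$ are dense among the functions of mean zero in $L^2(\pi)$ (Cordero-Erausquin, Fradelizi, and Maurey, 2004). Hence $1/\gamma\le9+3C_Y$.

The first and third inequalities in (5) hold by definition. For the fourth, note that $f(y)=\theta\cdot y$ has $\mathcal E(f)\le\kappa|\theta|^2$, so that $\|{\rm Cov}(Y)\|\le\kappa/\gamma_{\rm lin}$. Taking $\theta$ supported in one block shows that $\gamma_{\rm lin}\le1$.

The comparison with $S$ is a standard argument about projections (see Chlebicka, Łatuszyński, and Miasojedow, 2023). Let $f_0=f$ have mean zero. Number the blocks so that $f_j=P_jf_{j-1}$ and $f_n=Sf$. Then

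$$\|f\|_2^2-\|Sf\|_2^2=\sum_j\|f_{j-1}-f_j\|_2^2 .$$

Since $f_j$ is in the range of $P_j$, we have $\|f-P_jf\|_2\le\|f-f_j\|_2\le\sum_{l\le j}\|f_{l-1}-f_l\|_2$. Hence $\mathcal E(f)\le n^2(\|f\|_2^2-\|Sf\|_2^2)$.

Conversely, both $\|f_j-f\|_2$ and $\|f_{j-1}-f_j\|_2$ are at most $\|f_{j-1}-f\|_2+\|f-P_jf\|_2$. By induction, they are at most $\sum_{l\le j}\|f-P_lf\|_2$. Hence $\|f\|_2^2-\|Sf\|_2^2\le n^2\mathcal E(f)$.

This proves both bounds on $\|S\|_0$. The bound on the variation distance follows from the Cauchy–Schwarz inequality. ∎

**Proof of Theorem 7.** In the coordinates $x_i=\log z_i$, we have $V=p(z)-\sum_ia_ix_i$ up to a constant. This is convex, and $\nabla_b^2V$ is diagonal for each block. Furthermore,

$$\partial_{x_i}^2V=z_i\,\partial_ip(z)=a_i+\partial_{x_i}V\le a_i+\tfrac12+\tfrac12(\partial_{x_i}V)^2 .$$

So (4) holds with $J_i=a_i+\frac12$.

The logarithm of a gamma variable of shape $a$ has variance $v(a)$, whatever its rate. Hence $1/\gamma_{\rm lin}=T$, and $\kappa$ is the constant of Theorem 6. Since $v(a)\le a^{-1}+a^{-2}$, the first two claims follow from (5).

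For the last claim, note that $\nabla^2V\succeq{\rm diag}(b_iz_i)$. The inequality $\Sigma\preceq E[(\nabla^2V)^{-1}]$ of Brascamp and Lieb (1976) gives

$$\Sigma\preceq{\rm diag}\Big(E\,\frac1{b_iZ_i}\Big)={\rm diag}\Big(\frac{E\,\partial_ip(Z)}{b_i(a_i-1)}\Big).$$

The law (6) is a product of gamma laws with means $\bar z_j$, reweighted by a non-increasing function. The function $\partial_ip$ is non-decreasing, and is affine in each variable. Under a product measure, a non-decreasing and a non-increasing function have non-positive covariance. So $E\,\partial_ip(Z)\le\partial_ip(\bar z)$. Now use the bound $1/\gamma\le9+3\Psi_d\|{\rm Cov}(Y)\|$ from (5). ∎

**Proof of Corollary 8.** Let $D$ be the body, with the center of the ball at the origin, and take all $r_i=\rho/(2d)$. By convexity, $x\pm r_ie_i\in D$ whenever $x\in(1-\frac1{2d})D$. Thus $\alpha(r)\ge(1-\frac1{2d})^d\ge\frac12$.

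By Lemma 2 (iii), $\sigma_i\ge r_i/\sqrt2$, so $\Lambda\le6d^2\|\Sigma\|/\rho^2$. Apply Theorem 5 and the bound on $\Psi_d$. A body with $\Sigma=I$ contains a unit ball (Kannan, Lovász, and Simonovits, 1995). ∎

**Proof of Theorem 9.** The density is even in each coordinate. So $\Sigma={\rm diag}(\sigma_i^2)$, and $\gamma_{\rm lin}=1$.

For a product of two densities, $1-\alpha(r)$ is at most the sum of the corresponding quantities for the factors. Apply Lemma 2 (i) to the body and Lemma 2 (ii) to the normal factor, with $r_i=\sigma_i/k$. This gives $1-\alpha(r)\le(10m+\sqrt{2\log(2d)})/k$, and the bound on $K$ follows.

Let $U=\|x\|_\infty$, $W=\|y\|_\infty$, and $f=U-W$. The vector $(U,W,1-U-W)$ has the Dirichlet$(m,m,1)$ law. Hence $f$ has a log-concave law, and

$$EU^2=\frac m{2(2m+1)},\qquad\operatorname{Var}f=\frac m{(2m+1)(m+1)}.$$

Let $U_i=\max_{j\ne i}|x_j|$. Since $U_i-W$ does not depend on $x_i$, the coordinate $x_i$ contributes at most $E(U-U_i)^2$ to $\mathcal E(f)$. The difference $U-U_i$ vanishes unless $|x_i|$ is the largest of the $|x_j|$. Given $U$, the other $m-1$ absolute values are independent and uniform on $[0,U]$. Therefore

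$$\sum_iE(U-U_i)^2=\frac{2\,EU^2}{m(m+1)}=\frac1{(2m+1)(m+1)}.$$

The same bound holds for $y$, and the normal coordinates contribute nothing. Thus $\mathcal E(f)\le(2/m)\operatorname{Var}f$. This bounds $\gamma$, and (7) gives the bound on the mixing time. ∎
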